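# RELAXATION OF CONSTRAINED SHAPE OPTIMIZATION PROBLEMS WITH COSTS OF QUADRATIC GROWTH IN THE GRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the relaxation, on the class of capacitary measures, of the problem

$$\min_A\Big\{\int_A j(x,u_A)\,d\lambda+\int_\Omega g(x,u_A,Du_A)\,dx\ :\ A\text{ open}\subseteq\Omega,\ \lambda(A)\in T,\ Lu_A=f\text{ in }A,\ u_A\in H^1_0(A)\Big\}.$$

The data $\Omega,L,f,\lambda,T,j$ are those of the theorem of Buttazzo, Dal Maso, Garroni and Malusa, which is the case $g=0$. The integrand $g(x,s,\xi)$ is measurable in $x$ and need not be convex. We assume that its leading part is 2-homogeneous in $\xi$, and is bounded and uniformly continuous in $(s,\xi)$ for $|\xi|=1$, uniformly in $x$. The relaxed functional contains an additional term $\int_\Omega\Phi(x,u_\mu)\,d\mu$, obtained by optimizing the shape of a small hole. When the coefficients of $L$ and the leading part of $g$ are continuous, we find $\Phi$ in closed form in the plane, and in every dimension if the leading part is a quadratic form $b(x)\xi\cdot\xi$.

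## 0. Introduction

Let $\Omega$ be a bounded open subset of $\mathbf R^n$, $n\ge2$, let $Lu=-\operatorname{div}(aDu)$ be an elliptic operator, and let $f\in H^{-1}(\Omega)$. In many design problems the unknown is an open set $A\subseteq\Omega$, and the cost is computed from the solution $u_A$ of

$$Lu_A=f\ \text{ in }A,\qquad u_A\in H^1_0(A),\tag{0.1}$$

extended by zero. Minimizing sequences may develop finer and finer holes. Their states then converge, up to a subsequence, to the solution of

$$Lu_\mu+\mu u_\mu=f\ \text{ in }\Omega,\qquad u_\mu=0\ \text{ on }\partial\Omega,\tag{0.2}$$

for a measure $\mu$ in the class $\mathcal M_0(\Omega)$ of capacitary measures (see [13], [16], [14]). One therefore looks for the lower semicontinuous envelope of the cost with respect to the corresponding convergence of measures, called $\gamma^L$-convergence.

This was done in [7] for $\int_\Omega j(x,u_A)\,dx$. Buttazzo, Dal Maso, Garroni and Malusa ([8], Theorem 3.1) treated $\int_Aj(x,u_A)\,d\lambda$ under a constraint $\lambda(A)\in T$, and obtained the envelope

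$$I(\mu)=\int_{A_\mu}j(x,u_\mu)\,d\lambda+\inf\Big\{\int_{B\setminus A_\mu}j(x,0)\,d\lambda:\ B\text{ Borel},\ A_\mu\subseteq B\subseteq\Omega,\ \lambda(B)\in T\Big\},\tag{0.3}$$

where $A_\mu$ is defined in Section 1. Both results require the integral over $\Omega$ to be weakly continuous on $H^1_0(\Omega)$. This excludes even the cost $\int_\Omega|D_1u_A|^2dx$.

Here we consider

$$J(A)=\begin{cases}\displaystyle\int_Aj(x,u_A)\,d\lambda+\int_\Omega g(x,u_A,Du_A)\,dx,&\text{if }\lambda(A)\in T,\\[2mm]+\infty,&\text{otherwise,}\end{cases}\tag{0.4}$$

where $g$ has a leading part $H$, homogeneous of degree two in the gradient, in the sense of conditions (g1) and (g2) below. This growth is critical. Along a $\gamma^L$-converging sequence the gradients converge in measure, but an amount of energy equal to $\int u_\mu^2\,d\mu$ concentrates around the holes. For $g=a\xi\cdot\xi$ the relaxation is well known, since it follows from the energy identity. A general $g$ also sees the directions of the concentrating gradients, and for $n\ge3$ these are not determined by $\mu$.

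Our main result (Theorem 3.1) is the formula

$$\overline J(\mu)=I(\mu)+\int_\Omega g(x,u_\mu,Du_\mu)\,dx+\int_\Omega\Phi(x,u_\mu)\,d\mu,\tag{0.5}$$

with

$$\Phi(x,s)=\sup_U\ \inf_{K\subseteq U}\ \frac1{\operatorname{cap}^L(K,\Omega)}\int_\Omega H\big(y,s(1-v_K),-sDv_K\big)\,dy .$$

Here $U$ runs over the fine neighbourhoods of $x$, $K$ runs over compact sets of positive capacity, and $v_K$ is the $L$-capacitary potential of $K$. None of the hypotheses of [8] is strengthened. In particular $a$ is only measurable and need not be symmetric.

If $a$ and $H$ are continuous, more can be said (Theorem 4.1). For $n\ge3$, $\Phi$ is given by a cell problem in $\mathbf R^n$. For $n=2$ it is an average of $H$, and the limit of the gradient cost does not depend on the approximating sequence. For $H=b(x)\xi\cdot\xi$ and every $n\ge2$,

$$\Phi(x,s)=\tfrac12\big(\beta_1(x)+\beta_2(x)\big)s^2,$$

where $\beta_1,\beta_2$ are the two smallest eigenvalues of $b$ relative to the symmetric part of $a$.

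We know of no earlier representation of $\overline J$ for general integrands of quadratic growth; the theory of relaxed Dirichlet shapes is presented in [6]. Among later works, [9] studies costs without gradient, while in [10] the cost contains the gradient but the state minimizes the cost itself. Correctors in arbitrary perforated domains are constructed in [14] and [17], and a nonlinear term of order zero produced by $|Du|^2$ is found in [11]. These results describe a given sequence of domains, whereas we must optimize over all sequences with a given limit. The analogous relaxation problem for controls in the coefficients is studied in [12].

The new step in the lower bound is a comparison of the states with the potentials of small portions of the complement of the domain. For the upper bound, the approximations by balls of [13] and [15] do not suffice, because the shape of the holes matters. We select nearly optimal holes by a separation argument and then retain a random subfamily. The use of random holes to generate a measure is classical (see [20], [2]), and we identify the limit by the method of [13]. The planar result is akin to Delort's cancellation of concentrations for vorticities with a sign [18], which concerns trace-free quadratic forms.

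The plan is the following:

– Section 1 collects known facts, defines $\Phi$, and gives the basic estimates;

– Section 2 contains the lower bound;

– in Section 3 we construct optimal sequences and prove (0.5);

– in Section 4 we compute $\Phi$ for continuous data.

## 1. Preliminaries

We assume that $a\in L^\infty(\Omega;\mathbf R^{n\times n})$ and $a\xi\cdot\xi\ge\alpha|\xi|^2$ with $\alpha>0$. On $H^1_0(\Omega)$ we use the norm $\|v\|=\|Dv\|_{L^2}$, with dual norm $\|\cdot\|_*$. Sobolev functions are identified with their quasi continuous representatives, and "q.e." means outside a set of zero capacity. For $A$ open, $H^1_0(A)$ consists of the functions of $H^1_0(\Omega)$ which vanish q.e. outside $A$. Unless otherwise indicated, integrals are taken over $\Omega$ with respect to Lebesgue measure.

As in [8], $\mathcal M_0(\Omega)$ is the class of nonnegative Borel measures which vanish on sets of zero capacity and are outer regular with respect to quasi open sets. We put $X_\mu=H^1_0(\Omega)\cap L^2_\mu(\Omega)$ and $\|v\|_\mu^2=\|v\|^2+\int v^2d\mu$. The state $u_\mu\in X_\mu$ is defined by

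$$\langle Lu_\mu,v\rangle+\int u_\mu v\,d\mu=\langle f,v\rangle\qquad\forall v\in X_\mu .\tag{1.1}$$

For $f=1$ it is denoted by $w_\mu$, and $A_\mu=\{w_\mu>0\}$. Inclusions involving $A_\mu$ are understood q.e.

An open set $A$ is identified with the measure $\mu_A$, which equals $0$ on the sets contained q.e. in $A$ and $+\infty$ on all others. Then $u_{\mu_A}=u_A$ and $A_{\mu_A}=A$. A sequence $\{\mu_h\}$ $\gamma^L$-converges to $\mu$ if $w_{\mu_h}\rightharpoonup w_\mu$ in $H^1_0(\Omega)$. We write $\mu_h\to\mu$, or $A_h\to\mu$ when $\mu_h=\mu_{A_h}$.

**Proposition 1.1.** *(a) The $\gamma^L$-convergence is metrizable and compact, and implies $u_{\mu_h}\rightharpoonup u_\mu$ in $H^1_0(\Omega)$ for every $f\in H^{-1}(\Omega)$.*

*(b) The functions $w_\mu$ are nonnegative and uniformly bounded, and $|u_\mu|\le\|f\|_\infty w_\mu$ if $f\in L^\infty(\Omega)$. Every function of $X_\mu$ vanishes q.e. outside $A_\mu$.*

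*(c) A nonnegative measure $\nu\in H^{-1}(\Omega)$ belongs to $\mathcal M_0(\Omega)$, and $H^1_0(\Omega)$ is compactly embedded in $L^1_\nu(\Omega)$.*

*(d) Every $\mu\in\mathcal M_0(\Omega)$ agrees on quasi open sets with a measure $\rho\nu_0$, where $\rho:\Omega\to[0,+\infty]$ is Borel and $0\le\nu_0\in H^{-1}(\Omega)$.*

*Proof.* See [14] and [8], Sections 0 and 1. □

The *fine topology* is the coarsest one for which all superharmonic functions are continuous. We need the following classical facts (see [1], Chapter 6, [19], Chapter 1.XI, and [6], Chapter 4).

(F1) A finely open set $V\subseteq\Omega$ is quasi open, and coincides q.e. with $\{\eta>0\}$ for some nonnegative $\eta\in H^1_0(\Omega)$. If nonempty, it has positive Lebesgue measure.

(F2) A quasi continuous function is finely continuous at q.e. point.

(F3) Any union of finely open sets coincides q.e. with a countable subunion.

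(F4) By Wiener's criterion, the fine topology is invariant under invertible affine maps. For $n\ge3$, the Newtonian capacity of $B(x,r)\setminus U$ is $o(r^{n-2})$ whenever $U$ is a fine neighbourhood of $x$.

We shall often use the following observation without comment. If $\psi_h\rightharpoonup\psi$ in $H^1_0(\Omega)$ and $\{\psi_h\}$ is bounded in $L^\infty$, then $\psi_hb\to\psi b$ strongly in $L^2$ for every $b\in L^2$, and $\zeta\psi_h\rightharpoonup\zeta\psi$ in $H^1_0(\Omega)$ for every $\zeta\in H^1\cap L^\infty$.

Let $p=2n/(n-2)$ if $n\ge3$, and fix any $p\in[2,\infty)$ if $n=2$. Throughout the paper $g,H:\Omega\times\mathbf R\times\mathbf R^n\to\mathbf R$ are Carathéodory functions such that:

(g1) $H(x,s,t\xi)=t^2H(x,s,\xi)$ for $t\ge0$, and the functions $H(x,\cdot,\cdot)$, $x\in\Omega$, are uniformly bounded and uniformly equicontinuous on $\mathbf R\times S^{n-1}$;

(g2) for every $\varepsilon>0$ there is $b_\varepsilon\in L^1(\Omega)$ with $|g(x,s,\xi)-H(x,s,\xi)|\le b_\varepsilon(x)+\varepsilon(|s|^p+|\xi|^2)$.

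An example is $g=|b(x)\xi-z(x)|^2$, with $b$ a bounded measurable matrix and $z\in L^2$. Condition (g1) gives, for every $\varepsilon>0$,

$$|H(x,s,\xi)-H(x,t,\eta)|\le\varepsilon|\xi|^2+C_\varepsilon\Big(|\xi-\eta|^2+|\xi|^2\big(|s-t|^2\wedge1\big)\Big).\tag{1.2}$$

Indeed, if $|s-t|$ and $|\xi-\eta|/|\xi|$ are small we use equicontinuity, and otherwise the bound $|H|\le C|\xi|^2$.

For a compact set $K\subseteq\Omega$, let $v_K\in H^1_0(\Omega)$ satisfy $v_K=1$ q.e. on $K$ and $Lv_K=0$ in $\Omega\setminus K$. By [22], $0\le v_K\le1$ and $\sigma_K=Lv_K$ is a nonnegative measure carried by $K$. Moreover

$$c(K):=\operatorname{cap}^L(K,\Omega)=\langle Lv_K,v_K\rangle=\sigma_K(K)$$

is comparable with the harmonic capacity of $K$ in $\Omega$.

**Lemma 1.2.** *Let $v=v_K$, let $0<\delta\le1/2$, and put $\hat v=(v-\delta)^+/(1-\delta)$. With constants independent of $K$ and $\delta$,*

$$\int\beta(v)\,aDv\cdot Dv=c(K)\int_0^1\beta(t)\,dt\qquad\text{for bounded Borel }\beta,\tag{1.3}$$

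$$\|v-\hat v\|^2\le C\delta\,c(K),\tag{1.4}$$

$$\int\varphi^2|Dv|^2\le C\|\varphi\|^2\qquad\forall\varphi\in H^1_0(\Omega),\tag{1.5}$$

$$\int\varphi^2|Dv|^2\le C\int\varphi^2d\sigma_K+C\int v^2|D\varphi|^2\qquad\forall\varphi\in H^1(\Omega)\cap L^\infty(\Omega).\tag{1.6}$$

*Moreover $\int v_K^2=o(c(K))$, uniformly as $c(K)\to0$.*

*Proof.* Testing $Lv=\sigma_K$ with $\int_0^v\beta$ gives (1.3). In particular the energy of $v$ on $\{v\le\delta\}$ is $\delta c(K)$, which implies (1.4). For bounded $\varphi$, (1.5) and (1.6) follow from Young's inequality after testing with $\varphi^2(1-v)$ and $\varphi^2v$ respectively. Truncation gives (1.5) in general.

The solution $w^*\in H^1_0(\Omega)$ of the adjoint equation $L^*w^*=1$ is bounded, so $\int v=\int w^*d\sigma_K\le Cc(K)$. Thus $v_K/\sqrt{c(K)}$ is bounded in $H^1_0(\Omega)$ and tends to $0$ in $L^1$ as $c(K)\to0$. By Rellich's theorem it tends to $0$ in $L^2$. □

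**Definition 1.3.** For $\tau\in L^\infty(\Omega)$ and $y\in H^1_0(\Omega)$ let

$$\mathcal E(\tau,y)=\int H\big(x,\tau(1-y),-\tau Dy\big)\,dx .$$

For $s\in\mathbf R$ and $c(K)>0$ let $q(K,s)=\mathcal E(s,v_K)/c(K)$. We set

$$Q(U,s)=\inf\{q(K,s):K\subseteq U\text{ compact},\ c(K)>0\},$$

$$\Phi(x,s)=\sup\{Q(U,s):U\text{ finely open},\ x\in U\subseteq\Omega\}.\tag{1.7}$$

Notice that $\Phi$ does not depend on $f,\lambda,T,j$.

**Lemma 1.4.** *If $|s|\le R$, $|\tau|\le R$ and $y\in H^1_0(\Omega)$, then*

$$|\mathcal E(s,v_K)-\mathcal E(\tau,y)|\le\varepsilon c(K)+C_{\varepsilon,R}\Big(\|v_K-y\|^2+\int|s-\tau|^2|Dv_K|^2\Big).\tag{1.8}$$

*Moreover $|Q(U,s)|\le Cs^2$ for every nonempty finely open $U$, $|\Phi(x,s)|\le Cs^2$, and*

$$|\Phi(x,s)-\Phi(x,t)|\le\varepsilon s^2+C_\varepsilon\Big(|s-t|^2+s^2\big(|s-t|^2\wedge1\big)\Big).\tag{1.9}$$

*For $\mu\in\mathcal M_0(\Omega)$ and $u\in X_\mu$ the function $\Phi(x,u(x))$ is $\mu$-integrable.*

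*Proof.* With $v=v_K$ we have

$$|sDv-\tau Dy|\le|s-\tau||Dv|+R|D(v-y)|,\qquad|s(1-v)-\tau(1-y)|\le|s-\tau|+R|v-y|.$$

Hence (1.8) follows from (1.2) and (1.5). By (g1) and (1.2), the quadratic bound and (1.9) hold for $q(K,\cdot)$ uniformly in $K$, and they pass to infima and suprema. Finally $\{\Phi(\cdot,s)>t\}$ is finely open, hence $\mu$-measurable by (F1), and $\Phi(x,\cdot)$ is continuous. □

We introduce the functionals

$$F(u)=\int H(x,u,Du),\qquad G(u)=\int g(x,u,Du),$$

which are strongly continuous on $H^1_0(\Omega)$, and

$$\mathcal F(\mu)=F(u_\mu)+\int\Phi(x,u_\mu)\,d\mu,\qquad\mathcal G(\mu)=G(u_\mu)+\int\Phi(x,u_\mu)\,d\mu .$$

Since $\Phi(x,0)=0$, we have $\mathcal F(\mu_A)=F(u_A)$ and $\mathcal G(\mu_A)=G(u_A)$.

Let $e_\mu$ be the measure $|Du_\mu|^2dx+u_\mu^2\mu$. If $f\in L^\infty(\Omega)$, testing (1.1) with $\varphi^2u_\mu$, first for bounded $\varphi$, gives

$$\int\varphi^2de_\mu\le C\|f\|_\infty^2\|\varphi\|^2\qquad\forall\varphi\in H^1_0(\Omega).\tag{1.10}$$

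The next lemma is essentially known (see [14], [17]). Its proof uses the truncation argument of [4] and the splitting argument of [5].

**Lemma 1.5.** *Let $f\in L^\infty(\Omega)$ and $A_h\to\mu$. Put $u_h=u_{A_h}$, $u=u_\mu$, $z_h=u_h-u$. Then $Dz_h\to0$ in measure, and*

$$\int\zeta\,aDz_h\cdot Dz_h\to\int\zeta u^2d\mu\qquad\forall\zeta\in H^1(\Omega)\cap L^\infty(\Omega),\tag{1.11}$$

$$F(u_h)=F(u)+\int H(x,u_h,Dz_h)+o(1).\tag{1.12}$$

*Proof.* Testing the equations with $\zeta u_h$ and $\zeta u$ we find

$$\int\zeta\,aDu_h\cdot Du_h\to\int f\zeta u-\int u\,aDu\cdot D\zeta=\int\zeta\,aDu\cdot Du+\int\zeta u^2d\mu .$$

This is equivalent to (1.11).

Let $w_h=w_{\mu_{A_h}}$ and $w=w_\mu$, and let $z_h^\delta$ be the truncation of $z_h$ at $\pm\delta$. Testing with $w_hz_h^\delta$ gives $|\int w_h\,aDu_h\cdot Dz_h^\delta|\le C\delta$. Since $\int w_h\,aDu\cdot Dz_h^\delta\to0$,

$$\limsup_h\int_{\{|z_h|<\delta\}}w_h|Dz_h|^2\le C\delta .$$

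As $z_h\to0$ and $w_h\to w$ in measure, and $\delta$ is arbitrary, $Dz_h\to0$ in measure on $\{w>0\}$. On $\{w=0\}$ it converges to $0$ in $L^2$: take $\zeta=(1-kw)^+$ in (1.11) and let $k\to\infty$.

Finally, $H(x,u_h,Du_h)-H(x,u_h,Dz_h)$ converges in measure to $H(x,u,Du)$. By (1.2) it is bounded in modulus by $\varepsilon|Dz_h|^2+C_\varepsilon|Du|^2$ for every $\varepsilon$, so it is equi-integrable. This proves (1.12). □

The following lemma will allow us to assume that $g=H$ and that $f$ is bounded.

**Lemma 1.6.** *Let $f\in H^{-1}(\Omega)$.*

*(a) If $A_h\to\mu$, then $(G-F)(u_{A_h})\to(G-F)(u_\mu)$.*

*(b) If $f_k\in L^\infty(\Omega)$ and $f_k\to f$ in $H^{-1}(\Omega)$, the functionals $\mathcal F_k$ corresponding to $f_k$ converge to $\mathcal F$ uniformly on $\mathcal M_0(\Omega)$.*

*Proof.* For a given measure $\mu$, let $d_k$ be the difference of the states with data $f$ and $f_k$. Then $\|d_k\|_\mu\le C\|f-f_k\|_*$ uniformly in $\mu$. Hence the convergence in measure of the gradients in Lemma 1.5 extends to $f$, and (a) follows from (g2) and Vitali's theorem.

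By (1.2) and (1.9),

$$|\mathcal F(\mu)-\mathcal F_k(\mu)|\le C\varepsilon\|f\|_*^2+C_\varepsilon\Big(\|d_k\|^2_\mu+\int(d_k^2\wedge1)\,de_\mu\Big).$$

For every $l$, (1.10) applied to $f_l$ gives

$$\int(d_k^2\wedge1)\,de_\mu\le2\|d_l\|_\mu^2+C\|f_l\|_\infty^2\|d_k\|^2 .$$

We obtain (b) by letting $k\to\infty$, then $l\to\infty$, then $\varepsilon\to0$. □

## 2. Lower Semicontinuity

The aim of this section is the following inequality.

**Theorem 2.1.** *Let $f\in H^{-1}(\Omega)$ and let $g$ satisfy (g1) and (g2). If $A_h\subseteq\Omega$ are open and $A_h\to\mu$, then*

$$\mathcal G(\mu)\le\liminf_{h\to\infty}G(u_{A_h}).$$

By Lemma 1.6 we may suppose that $g=H$ and $f\in L^\infty(\Omega)$. We use the notation of Lemma 1.5 and put $R=\|u\|_\infty+1$.

Passing to a subsequence, we assume that the lower limit is a limit and that the measures $H(x,u_h,Dz_h)\,dx$ converge weakly\* on $\overline\Omega$. By (1.11) their limit has the form $\theta\mu$ with $|\theta|\le Cu^2$. Moreover

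$$\int\zeta H(x,u_h,Dz_h)\to\int\zeta\theta\,d\mu\qquad\forall\zeta\in H^1(\Omega)\cap L^\infty(\Omega).\tag{2.1}$$

To see this, approximate $\zeta$ in $L^1(u^2\mu)$ by functions $\varphi\in C_c^\infty(\mathbf R^n)$ and apply (1.11) to $|\zeta-\varphi|$. The main point is a local bound on $\theta$.

**Lemma 2.2.** *For every $\varepsilon>0$ there is $\kappa>0$ with the following property. If $0<|s|\le R$, and $V\Subset\Omega$ is a nonempty finely open set on which $|u-s|<\min\{\kappa,|s|/2\}$, then $\theta\ge Q(V,s)-\varepsilon$ $\mu$-a.e. in $V$.*

*Proof.* We take $\varepsilon,\kappa\le1$. The constants $C,C_\varepsilon$ below do not depend on $s$, $V$, $\kappa$, or the cut-off functions. Let $\nu$ be the restriction of $\mu$ to $V$. Since $|u|\ge|s|/2$ on $V$, the measure $\nu$ is finite, and it belongs to $H^{-1}(\Omega)$ by (1.10). Fix a Borel set $S\subseteq V$.

*Step 1: cut-off functions.* There are a compact set $\Sigma\subseteq V$ and functions $\zeta_1,\zeta\in H^1_0(\Omega)$, both as close as we wish to $1_S$ in $L^2_\nu$, such that q.e.

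$$0\le\zeta_1\le1_\Sigma\le\zeta\le1_V .$$

Indeed, by (F1), $1_V$ is q.e. the increasing limit of nonnegative functions of $H^1_0(\Omega)$. Multiplying them by smooth functions, we find $\eta\in H^1_0(\Omega)$ with $0\le\eta\le1_V$ and close to $1_S$ in $L^2_\nu$. Let $O$ be an open set of small capacity such that the restriction of $\eta$ to $\Omega\setminus O$ is continuous. Let $\eta_0\in H^1_0(\Omega)$ have small norm, with $1_O\le\eta_0\le1$. We can take

$$\Sigma=\{\eta\ge1/2\}\setminus O,\qquad\zeta=(2\eta)\wedge1,\qquad\zeta_1=(2\eta-1)^+(1-\eta_0).$$

*Step 2: comparison with a capacitary potential.* The functions $\chi=\zeta/u$ and $\chi_1=\zeta_1/u$, set equal to zero outside $V$, belong to $H^1_0\cap L^\infty$. Put

$$K_h=\Sigma\setminus A_h,\qquad y_h=-\chi z_h,\qquad\psi_h=y_h-v_{K_h}.$$

Then $y_h=1$ q.e. on $K_h$, so $\psi_h\in H^1_0(\Omega\setminus K_h)$. The sequence $\{\psi_h\}$ is bounded in $H^1_0\cap L^\infty$. Along a subsequence $\psi_h\rightharpoonup\psi$ and $\|\psi_h\|\to d\ge\|\psi\|$. We claim that

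$$d\le C\big(\|\zeta_1\nu\|_*+\|\zeta-\zeta_1\|_{L^2_\nu}\big).\tag{2.2}$$

As $\langle Lv_{K_h},\psi_h\rangle=0$, we have

$$\alpha\|\psi_h\|^2\le\langle Ly_h,\psi_h\rangle=-\langle Lz_h,\chi_1\psi_h\rangle-\int(\chi-\chi_1)\,aDz_h\cdot D\psi_h+o(1).$$

The function $\chi_1\psi_h$ vanishes q.e. outside $\Sigma$ and on $K_h$, so it belongs to $H^1_0(A_h)$. Also $\chi_1\psi\in X_\mu$. The equations of $u_h$ and $u$ therefore give

$$-\langle Lz_h,\chi_1\psi_h\rangle\to\langle Lu-f,\chi_1\psi\rangle=-\int\zeta_1\psi\,d\nu\le\|\zeta_1\nu\|_*\,d .$$

By (1.11), applied to $(\chi-\chi_1)^2$, the upper limit of the modulus of the remaining integral is at most $C\|\zeta-\zeta_1\|_{L^2_\nu}\,d$. This proves (2.2).

*Step 3: comparison of the costs.* Let $N=\int\zeta^2d\nu$. By (1.11), $\langle Ly_h,y_h\rangle\to N$, hence

$$\limsup_h|c(K_h)-N|\le\varepsilon N+C_\varepsilon d^2 .$$

Let $\tau=u$ on $V$ and $\tau=s$ elsewhere. Outside $V$ both $\zeta$ and $Dy_h$ vanish a.e., while on $V$

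$$u(1-y_h)=u_h-(1-\zeta)z_h,\qquad-uDy_h=\zeta Dz_h+uz_hD\chi .$$

The last term tends to $0$ in $L^2$. Since $\zeta^2H(x,u_h,Dz_h)=H(x,u_h,\zeta Dz_h)$, from (1.2), (1.11) and (2.1) we get

$$\limsup_h\Big|\mathcal E(\tau,y_h)-\int\zeta^2\theta\,d\nu\Big|\le C\varepsilon N+C_\varepsilon\int\zeta^2(1-\zeta)^2d\nu .$$

On the other hand $K_h\subseteq V$, so (1.8) and the definition of $Q$ yield

$$\mathcal E(\tau,y_h)\ge\big(Q(V,s)-\varepsilon-C_\varepsilon\kappa^2\big)c(K_h)-C_\varepsilon\|\psi_h\|^2 .$$

This holds also when $c(K_h)=0$. Choose $\kappa$ so that $C_\varepsilon\kappa^2\le\varepsilon$. The three estimates give

$$\int\zeta^2\theta\,d\nu\ge\big(Q(V,s)-C\varepsilon\big)N-C_\varepsilon\Big(d^2+\int\zeta^2(1-\zeta)^2d\nu\Big).\tag{2.3}$$

*Step 4: removal of the error.* Let $\Gamma_\Omega$ be the Green function of $-\Delta$ in $\Omega$. For bounded $\beta\ge0$ we have

$$\|\beta\nu\|_*^2=\iint\Gamma_\Omega(x,y)\beta(x)\beta(y)\,d\nu(x)\,d\nu(y)<\infty .$$

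Insert (2.2) in (2.3) and let $\zeta,\zeta_1\to1_S$. By dominated convergence,

$$\int_S\theta\,d\nu\ge\big(Q(V,s)-C\varepsilon\big)\nu(S)-C_\varepsilon\iint_{S\times S}\Gamma_\Omega\,d\nu\,d\nu .$$

Apply this to each set of a finite Borel partition of $S$ into sets of diameter less than $r$, and sum. The total error is at most $C_\varepsilon\iint_{\{|x-y|<r\}}\Gamma_\Omega\,d\nu\,d\nu$. It tends to $0$ with $r$, because $\nu$ has no atoms. Thus $\int_S\theta\,d\nu\ge(Q(V,s)-C\varepsilon)\nu(S)$ for all $S$, and the lemma follows by renaming $\varepsilon$. □

*Proof of Theorem 2.1.* Fix rational numbers $\varepsilon>0$, $s$ and $t$, with $0<|s|\le R$. Consider all sets $V$ as in Lemma 2.2 with $Q(V,s)>t$. By (F3), $\theta\ge t-\varepsilon$ $\mu$-a.e. on their union. We discard the countably many exceptional sets arising in this way.

Let $x$ be a remaining point at which $u$ is finely continuous and $0<|u(x)|<R$, and let $t<\Phi(x,u(x))$. For rational $s$ close to $u(x)$ we have $\Phi(x,s)>t$. As $Q(\cdot,s)$ increases when the set decreases, $x$ lies in one of the sets $V$ above. Hence $\theta(x)\ge t-\varepsilon$.

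By (F2) it follows that $\theta\ge\Phi(x,u)$ $\mu$-a.e. on $\{u\neq0\}$. Both sides vanish on $\{u=0\}$. We conclude by (1.12) and by (2.1) with $\zeta=1$. □

## 3. Relaxation

We now add the data of [8]. These are a bounded measure $\lambda\in\mathcal M_0(\Omega)$, an interval $T=[m,M]\subseteq[0,\lambda(\Omega)]$ with $M>0$, and a Borel function $j:\Omega\times\mathbf R\to\mathbf R$ such that

(j1) $j(x,u)\in L^1_\lambda(\Omega)$ for every $u\in H^1_0(\Omega)$;

(j2) $u\mapsto\int j(x,u)\,d\lambda$ is sequentially weakly continuous on $H^1_0(\Omega)$.

The relaxation of the functional (0.4) is

$$\overline J(\mu)=\inf\Big\{\liminf_{h\to\infty}J(A_h):A_h\text{ open},\ A_h\to\mu\Big\}.$$

It is $\gamma^L$-lower semicontinuous, and its minimum on $\mathcal M_0(\Omega)$ is attained and equals $\inf J$ ([8], Remark 1.12).

**Theorem 3.1.** *Let $L$ be uniformly elliptic with bounded measurable coefficients, let $f\in H^{-1}(\Omega)$, and let $\lambda$ and $T$ be as above. Assume (j1), (j2), (g1), (g2). Then for every $\mu\in\mathcal M_0(\Omega)$*

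$$\begin{aligned}\overline J(\mu)={}&\int_{A_\mu}j(x,u_\mu)\,d\lambda+\int_\Omega g(x,u_\mu,Du_\mu)\,dx+\int_\Omega\Phi(x,u_\mu)\,d\mu\\&+\inf\Big\{\int_{B\setminus A_\mu}j(x,0)\,d\lambda:\ B\text{ Borel},\ A_\mu\subseteq B\subseteq\Omega,\ \lambda(B)\in T\Big\},\end{aligned}\tag{3.1}$$

*where $\Phi$ is given by (1.7) and $\inf\emptyset=+\infty$.*

**Remark 3.2.** For $g=0$ this is Theorem 3.1 of [8]. For $g=a\xi\cdot\xi$ we have $\Phi=s^2$ and $\mathcal G(\mu)=\langle f,u_\mu\rangle$. If $\lambda$ is the Lebesgue measure, the theorem covers the cost $\int_Ag(x,u_A,Du_A)\,dx$: take $j=g(x,0,0)$ and replace $g$ by $g-g(x,0,0)$.

In the next three lemmas $f\in L^\infty(\Omega)$, $B\subseteq\Omega$ is open, and $\nu\in H^{-1}(\Omega)$ is a nonnegative measure supported in an open set $\Omega'\Subset\Omega$. We put $\mu=\mu_B+\nu$, $u=u_\mu$ and $R=\|u\|_\infty$.

**Lemma 3.3.** *For every $h\in\mathbf N$ there are finitely many compact sets $K_i\subseteq\Omega'$, numbers $s_i\in[-R,R]$ and weights $p_i\in(0,1]$ such that*

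$$c(K_i)\le1/h,\qquad|u-s_i|\le1/h\ \text{ q.e. on }K_i,\tag{3.2}$$

$$\Big\|\sum_ip_i\sigma_{K_i}-\nu\Big\|_*\le\frac1h,\qquad\sum_ip_i\mathcal E(s_i,v_{K_i})\le\int\Phi(x,u)\,d\nu+\frac1h .\tag{3.3}$$

*Proof.* Call a pair $(K,s)$ admissible if $K\subseteq\Omega'$ is compact, $|s|\le R$, and (3.2) holds. Consider the closed convex cone in $H^{-1}(\Omega)\times\mathbf R$ generated by $(0,1)$ and by the vectors $(\sigma_K,\mathcal E(s,v_K))$ with $(K,s)$ admissible. It is enough to show that this cone contains $(\nu,\int\Phi(x,u)\,d\nu)$, since weights larger than $1$ can be split by repeating a pair.

If it does not, the Hahn–Banach theorem gives $\varphi\in H^1_0(\Omega)$ and $t\ge0$ such that

$$\int\big(\varphi+t\Phi(x,u)\big)\,d\nu<0\le\int\varphi\,d\sigma_K+t\mathcal E(s,v_K)\tag{3.4}$$

for all admissible pairs. By (F2) there is $x\in\Omega'$ at which $u$ and $\varphi$ are finely continuous, $s:=u(x)\in[-R,R]$, and

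$$\varphi(x)+\varepsilon+t\big(\Phi(x,s)+\varepsilon\big)<0$$

for some $\varepsilon>0$.

Let $U\subseteq\Omega'$ be a finely open neighbourhood of $x$ on which $\varphi\le\varphi(x)+\varepsilon$ and $|u-s|\le1/h$. As points have zero capacity, we may take $U$ so small that $c(K)\le1/h$ for all compact $K\subseteq U$. Since $Q(U,s)\le\Phi(x,s)$, one such $K$ has $c(K)>0$ and $q(K,s)\le\Phi(x,s)+\varepsilon$. The pair $(K,s)$ is admissible and makes the right-hand side of (3.4) negative, a contradiction. □

The sets $K_i$ may overlap and may have very different sizes. We turn the weights into an actual perforation by retaining $K_i$ with probability $p_i$.

**Lemma 3.4.** *There are compact sets $\Sigma_h\subseteq\Omega$ and a bounded sequence $\{Y_h\}$ in $H^1_0(\Omega)$ such that:*

*(a) $0\le Y_h\le1$, $Y_h=1$ q.e. on $\Sigma_h$, and $|\{Y_h>0\}|\to0$;*

*(b) $\langle LY_h+\nu,\psi_h\rangle\to0$ for every bounded sequence with $\psi_h\in H^1_0(\Omega\setminus\Sigma_h)$;*

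*(c) $\limsup_h\mathcal E(u,Y_h)\le\int\Phi(x,u)\,d\nu$.*

*Proof.* Take the families of Lemma 3.3, whose dependence on $h$ we mostly omit. Write $v_i=v_{K_i}$ and $\nu_h=\sum p_i\sigma_{K_i}$. Testing $\nu_h$ with a fixed cut-off function equal to $1$ on $\Omega'$, we get

$$\sum p_i\,c(K_i)\le C.\tag{3.5}$$

*Step 1: the interaction is small.* Let $W=\sum p_iv_i^2$ and $\varrho=\sum p_i\,aDv_i\cdot Dv_i$. For bounded test functions we have $L(v_i^2)=2\sigma_{K_i}-2aDv_i\cdot Dv_i$. Therefore

$$\alpha\|W\|^2+2\int W\varrho\le2\langle\nu_h,W\rangle .$$

In particular $W$ is bounded in $H^1_0(\Omega)$. By (3.2), (3.5) and the last assertion of Lemma 1.2, $\int W\to0$, so $W\rightharpoonup0$. Since $\nu_h\to\nu$ strongly, $\langle\nu_h,W\rangle\to0$. Using also (1.10) and the Cauchy–Schwarz inequality, we obtain

$$\|W\|\to0,\qquad\int W|Du|^2\to0,\qquad\omega_h:=\int W(1+\varrho)\to0 .$$

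Choose $\delta=\delta_h\in(0,1/2]$ with $\delta\to0$ and $\omega_h/\delta^2\to0$. Put

$$\hat v_i=\frac{(v_i-\delta)^+}{1-\delta},\qquad I_i=1_{\{v_i>\delta\}},\qquad\Pi=\sum p_iI_i .$$

As $\Pi\le W/\delta^2$,

$$\int\Pi\,\Big(1+\sum p_i|D\hat v_i|^2\Big)\to0 .\tag{3.6}$$

*Step 2: the random choice.* Let $X_i$ be independent random variables, equal to $1$ with probability $p_i$ and to $0$ otherwise. Define

$$\Sigma=\bigcup_{X_i=1}K_i,\qquad Y=\max_iX_i\hat v_i,\qquad S=\sum X_i\hat v_i,\qquad Z=\sum(X_i-p_i)v_i ,$$

with $Y=0$ if the family is empty. Let $N=\sum X_iI_i$. Since $D\hat v_i=0$ a.e. where $I_i=0$,

$$\Theta:=\int(N-1)^+\sum_iX_i|D\hat v_i|^2=\int\sum_{i\ne l}X_iX_lI_l|D\hat v_i|^2 .$$

By independence and (3.6), $\mathbb E\,\Theta\to0$.

At a.e. point where $N\le1$, at most one retained $\hat v_i$ contributes to $Y$, $S$ and their gradients. At a.e. point where $N\ge2$, $DY$ is the gradient of one of the $N$ retained functions which are positive there. By the Cauchy–Schwarz inequality and (g1),

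$$\|S-Y\|^2\le\Theta,\qquad\Big|\mathcal E(u,Y)-\sum X_i\mathcal E(u,\hat v_i)\Big|\le C\Theta .\tag{3.7}$$

Next,

$$S-Z=\sum(X_i-p_i)(\hat v_i-v_i)+\sum p_i\hat v_i .$$

By independence, (1.4) and (3.5), the expected squared norm of the first sum is at most $C\delta$. The second sum tends to $0$ in $H^1_0(\Omega)$ by (3.6), because $|\sum p_iD\hat v_i|^2\le\Pi\sum p_i|D\hat v_i|^2$. Together with (3.5)–(3.7) this gives

$$\mathbb E\|Y-Z\|^2\to0,\qquad\mathbb E\,|\{Y>0\}|\le\int\Pi\to0,\qquad\mathbb E\|Y\|^2\le\sum p_i\|\hat v_i\|^2\le C .\tag{3.8}$$

*Step 3: the cost.* The variance of $\sum X_i\mathcal E(u,\hat v_i)$ is at most $C\sum p_ic(K_i)^2\le C/h$. To estimate its mean we use (1.8), (1.4), and (1.6) with $\varphi=u-s_i$:

$$\sum p_i\big|\mathcal E(u,\hat v_i)-\mathcal E(s_i,v_i)\big|\le C\varepsilon+C_\varepsilon\Big(\delta+h^{-2}+\int W|Du|^2\Big).$$

By (3.3), the upper limit of the mean is at most $\int\Phi(x,u)\,d\nu$.

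For a large constant $C'$ the event $\|Y\|\le C'$ has probability at least $1/2$. The quantities $\Theta$, $\|Y-Z\|$, $|\{Y>0\}|$, and the deviation of $\sum X_i\mathcal E(u,\hat v_i)$ from its mean, all tend to $0$ in probability. We can thus choose one realization for each $h$ so that (a) and (c) hold, $\|Y_h\|\le C'$, and $\|Y_h-Z_h\|\to0$.

Finally, $LZ_h+\nu_h=\sum X_i\sigma_{K_i}$ is carried by $\Sigma_h$ and therefore vanishes on $H^1_0(\Omega\setminus\Sigma_h)$. This gives (b). □

**Lemma 3.5.** *The open sets $A_h=B\setminus\Sigma_h$ satisfy $A_h\to\mu$ and $\limsup_hF(u_{A_h})\le\mathcal F(\mu)$.*

*Proof.* Let $u_h=u_{A_h}$, $y_h=u(1-Y_h)$ and $\psi_h=u_h-y_h$. These functions belong to $H^1_0(A_h)$ and are bounded in $H^1_0\cap L^\infty$. Consider a subsequence along which $\psi_h\rightharpoonup\psi$. Then $\psi\in H^1_0(B)\cap L^\infty\subseteq X_\mu$. As $Y_h\rightharpoonup0$, Lemma 3.4(b) gives

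$$\begin{aligned}\langle Ly_h,\psi_h\rangle&=\int(1-Y_h)\,aDu\cdot D\psi_h-\langle LY_h,u\psi_h\rangle+\int\psi_h\,aDY_h\cdot Du\\&\to\langle Lu,\psi\rangle+\int u\psi\,d\nu=\int f\psi .\end{aligned}$$

Also $\langle Lu_h,\psi_h\rangle\to\int f\psi$. Hence $\|\psi_h\|\to0$ along the whole sequence, and $u_h\rightharpoonup u$. This argument uses only (a) and (b), so it applies equally to the datum $1$ and its state $w_\mu$. Thus $A_h\to\mu$.

By (1.2) and (1.10), $|F(u_h)-F(y_h)|\le C\varepsilon+C_\varepsilon\|\psi_h\|^2$. On $\{Y_h=0\}$ we have $y_h=u$, $Dy_h=Du$ and $DY_h=0$ a.e. On $\{Y_h>0\}$ we have $|Dy_h+uDY_h|\le|Du|$, and the integral of $|Du|^2$ over this set tends to $0$. Using (1.2) again,

$$F(u_h)=F(u)+\mathcal E(u,Y_h)+o(1).$$

We conclude by Lemma 3.4(c), since $\int\Phi(x,u)\,d\mu=\int\Phi(x,u)\,d\nu$. □

The next lemma restores the constraint without changing the gradient cost in the limit.

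**Lemma 3.6.** *Let $A\subseteq B\subseteq\Omega$ be open. There are open sets $A'_k\subseteq B$ with $\lambda(B\setminus A_k')=0$ such that $u_{A'_k}\to u_A$ strongly in $H^1_0(\Omega)$ for every $f\in H^{-1}(\Omega)$.*

*Proof.* Translate the dyadic grid so that all its hyperplanes are $\lambda$-negligible, and consider its cubes of side $2^{-k}$. Let $A_k$ be the interior of the union of the closed cubes contained in $A$. Let $B_k$ be the intersection of $B$ with the union of the interiors of the other cubes. These open sets are disjoint, and $A'_k=A_k\cup B_k$ satisfies $\lambda(B\setminus A'_k)=0$ and $u_{A'_k}=u_{A_k}+u_{B_k}$.

The spaces $H^1_0(A_k)$ increase and have dense union in $H^1_0(A)$, so $u_{A_k}\to u_A$ strongly by Céa's lemma. By Poincaré's inequality $\|u_{B_k}\|_{L^2}\le C2^{-k}\|u_{B_k}\|$, so $u_{B_k}\rightharpoonup0$. Therefore $\alpha\|u_{B_k}\|^2\le\langle f,u_{B_k}\rangle\to0$. □

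**Proposition 3.7.** *Let $f\in H^{-1}(\Omega)$, let $\mu\in\mathcal M_0(\Omega)$, and let $B$ be open with $A_\mu\subseteq B\subseteq\Omega$. There are open sets $A_h\subseteq B$ such that*

$$\lambda(B\setminus A_h)=0,\qquad A_h\to\mu,\qquad\limsup_hG(u_{A_h})\le\mathcal G(\mu).$$

*Proof.* By Lemma 3.6 and a diagonal argument we may disregard the condition on $\lambda$. By Lemma 1.6 we may suppose that $g=H$ and $f\in L^\infty(\Omega)$.

Let $\rho,\nu_0$ be as in Proposition 1.1(d). Then $\int v^2d\mu=\int v^2\rho\,d\nu_0$ for all $v\in H^1_0(\Omega)$. Put $u=u_\mu$. For $t>0$ the measures $\mu$ and $\rho\nu_0$ are finite on $\{|u|>t\}$ and agree on its relatively open subsets. Hence their restrictions to $\{u\ne0\}$ coincide.

Let $\Omega_k\Subset\Omega$ be open sets increasing to $\Omega$, and put

$$\rho_k=(\rho\wedge k)1_{\Omega_k},\qquad\nu_k=\rho_k\nu_0,\qquad\mu_k=\mu_B+\nu_k,\qquad u_k=u_{\mu_k}.$$

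By Lemma 3.5 and another diagonal argument, it suffices to prove that $\mu_k\to\mu$ and $\mathcal F(\mu_k)\to\mathcal F(\mu)$.

Along a subsequence $u_k\to\bar u$ weakly in $H^1_0(\Omega)$ and $\nu_0$-a.e. As $\int u_k^2d\nu_k$ is bounded, Fatou's lemma gives $\bar u\in X_\mu$. Since $A_\mu\subseteq B$, we have $u\in X_{\mu_k}$. Testing with $u_k-u$ we get

$$\alpha\|u_k-u\|^2+\int(u_k-u)^2d\nu_k\le\langle f-Lu,u_k-u\rangle-\int u(u_k-u)\rho_k\,d\nu_0 .\tag{3.9}$$

On $\{u\neq0\}$ the function $\rho$ is finite $\nu_0$-a.e. In $L^2_{\nu_0}$ of this set, $\sqrt{\rho_k}\,u\to\sqrt\rho\,u$ strongly and $\sqrt{\rho_k}(u_k-u)\to\sqrt\rho\,(\bar u-u)$ weakly. So the right-hand side of (3.9) tends to

$$\langle f-Lu,\bar u-u\rangle-\int u(\bar u-u)\,d\mu=0 .$$

Thus the left-hand side tends to $0$ along the whole sequence. The case $f=1$ gives $\mu_k\to\mu$. Moreover $F(u_k)\to F(u)$. Finally, (1.9) and dominated convergence give $\int\Phi(x,u_k)\,d\nu_k\to\int\Phi(x,u)\,d\mu$. □

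*Proof of Theorem 3.1.* The constraint is treated as in [8]. Put

$$I_1(\mu)=\int\big(j(x,u_\mu)-j(x,0)\big)\,d\lambda,$$

$$I_2(\mu)=\inf\Big\{\int_Bj(x,0)\,d\lambda:B\text{ Borel},\ A_\mu\subseteq B\subseteq\Omega,\ \lambda(B)\in T\Big\}.$$

The right-hand side of (3.1) is $\tilde J=I_1+I_2+\mathcal G$, and $I_1$ is $\gamma^L$-continuous. We use two results of [8]: $I_2$ is $\gamma^L$-lower semicontinuous (Theorem 2.1 there), and its infimum can be restricted to open sets $B$ if $\lambda(A_\mu)<M$ (Lemma 3.4 there).

If $\lambda(A)\in T$, then

$$J(A)=I_1(\mu_A)+\int_Aj(x,0)\,d\lambda+G(u_A),$$

and the middle term is at least $I_2(\mu_A)$. By our Theorem 2.1, $\overline J\ge\tilde J$.

If $\lambda(A_\mu)>M$, then $\tilde J(\mu)=+\infty$ and we are done. If $\lambda(A_\mu)<M$, let $B\supseteq A_\mu$ be open with $\lambda(B)\in T$. Proposition 3.7 gives

$$\overline J(\mu)\le I_1(\mu)+\int_Bj(x,0)\,d\lambda+\mathcal G(\mu).$$

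Taking the infimum over $B$, we obtain $\overline J(\mu)\le\tilde J(\mu)$.

Suppose now that $\lambda(A_\mu)=M$. Since $M>0$, there is a point $x_0\in\Omega$ in the support of the restriction of $\lambda$ to $A_\mu$. For large $k$ let $K_k=\overline B(x_0,1/k)$ and $\mu_k=\mu+\mu_{\Omega\setminus K_k}$. Then $A_{\mu_k}\subseteq A_\mu\setminus K_k$, so $\lambda(A_{\mu_k})<M$, and

$$I_2(\mu_k)\le\int_{A_\mu}j(x,0)\,d\lambda=I_2(\mu).$$

The spaces $X_{\mu_k}$ are increasing closed subspaces of $X_\mu$. Their union is dense, because $\|v_{K_k}\|\to0$ and hence $(1-v_{K_k})v\to v$ in $X_\mu$ for every bounded $v\in X_\mu$. By Céa's lemma $u_{\mu_k}\to u_\mu$ in $X_\mu$ for every datum. Thus $\mu_k\to\mu$ and $G(u_{\mu_k})\to G(u_\mu)$. By (1.9),

$$\int\Phi(x,u_{\mu_k})\,d\mu_k=\int\Phi(x,u_{\mu_k})\,d\mu\to\int\Phi(x,u_\mu)\,d\mu .$$

The previous case and the lower semicontinuity of $\overline J$ now give $\overline J(\mu)\le\liminf_k\tilde J(\mu_k)\le\tilde J(\mu)$. □

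## 4. Computation of the Density

In this section $a$ and $H$ are continuous. We denote by $\bar a$ the symmetric part of $a$ and put

$$H_x(s,\xi)=H\big(x,s,\bar a(x)^{-1/2}\xi\big).$$

Let $\mathcal O=\mathbf R^n$ if $n\ge3$, and let $\mathcal O$ be the unit disc if $n=2$. For a compact set $K\subseteq\mathcal O$, let $V_K$ be its harmonic capacitary potential in $\mathcal O$, and let $c_0(K)=\int_{\mathcal O}|DV_K|^2$. The fundamental solution of $-\Delta$ is denoted by $\Gamma$.

**Theorem 4.1.** *Assume (g1) and (g2), and let $a$ and $H$ be continuous.*

*(a) If $n\ge3$, then*

$$\Phi(x,s)=\inf\Big\{\frac1{c_0(K)}\int_{\mathbf R^n}H_x\big(s(1-V_K),-sDV_K\big)\,dy:\ K\text{ compact},\ c_0(K)>0\Big\}.$$

*(b) If $n=2$, then*

$$\Phi(x,s)=\frac1{2\pi}\int_0^1\!\!\int_{S^1}H_x(ts,s\vartheta)\,d\vartheta\,dt ,$$

*and $G(u_{A_h})\to\mathcal G(\mu)$ for every sequence $A_h\to\mu$.*

*(c) Let $n\ge2$ and $H=b(x)\xi\cdot\xi$ with $b$ symmetric. If $\beta_1\le\dots\le\beta_n$ are the eigenvalues of $\bar a^{-1/2}b\,\bar a^{-1/2}$, then*

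$$\Phi(x,s)=\frac{\beta_1(x)+\beta_2(x)}2\,s^2 .$$

Fix a point of $\Omega$ and $s\in\mathbf R$. An affine change of variables, with the corresponding change of $a$ and $H$, preserves the ratios $q$ and the fine topology. So we may suppose that the point is the origin, that $\bar a(0)=\mathrm{Id}$, and that $\Omega\subseteq\mathcal O$. Put

$$q_0(K)=\frac1{c_0(K)}\int_{\mathcal O}H_0\big(s(1-V_K),-sDV_K\big).$$

**Lemma 4.2.** *As $r\to0$, $q(K,s)-q_0(K)\to0$ uniformly over the compact sets $K\subseteq B(0,r)$ of positive capacity.*

*Proof.* Fix $\delta\in(0,1/2]$, and put $V=V_K$ and $\hat V=(V-\delta)^+/(1-\delta)$. As in (1.4), $\int_{\mathcal O}|D(V-\hat V)|^2\le C\delta c_0(K)$, and $|V-\hat V|\le\delta$. By comparison with the potential of $\overline B(0,r)$, the support of $\hat V$ lies in a ball which shrinks to $\{0\}$ as $r\to0$.

For small $r$, therefore, $\psi=\hat V-v_K\in H^1_0(\Omega\setminus K)$. A constant skew-symmetric matrix does not contribute to the bilinear form, so

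$$\alpha\|\psi\|^2\le\langle L\hat V,\psi\rangle=\int\big(a-a(0)\big)D\hat V\cdot D\psi+\int D(\hat V-V)\cdot D\psi .$$

For $r$ small, depending on $\delta$, we get $\|\psi\|^2\le C\delta c_0(K)$. Consequently $|c(K)-c_0(K)|\le C\sqrt\delta\,c_0(K)$.

In $\mathcal E(s,v_K)$ we now replace $v_K$ by $\hat V$, using (1.8); then $H$ by $H_0$, using continuity; and then $\hat V$ by $V$, using (1.2). The total error is at most $(C\varepsilon+C_\varepsilon\delta+o(1))c_0(K)$. We let $r\to0$, then $\delta\to0$, then $\varepsilon\to0$. □

In the plane, the energy of a potential of small capacity is almost uniformly distributed among all directions, whatever the shape of the set.

**Lemma 4.3.** *Let $n=2$, and let $\Psi:[0,1]\times\mathbf R^2\to\mathbf R$ be positively 2-homogeneous in the second variable and Lipschitz on $[0,1]\times S^1$. For every compact $K\subseteq B(0,1/4)$,*

$$\Big|\int_{\mathcal O}\Psi(V_K,DV_K)-\frac{c_0(K)}{2\pi}\int_0^1\!\!\int_{S^1}\Psi(t,\vartheta)\,d\vartheta\,dt\Big|\le C_\Psi\,c_0(K)^2 .$$

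*Proof.* Write $V=V_K$, $\sigma=-\Delta V$, and $k=c_0(K)=\sigma(K)$. By (1.3) the left-hand side vanishes for $\Psi=\beta(t)|\xi|^2$. So we may assume that $\Psi(t,\cdot)$ has zero mean on $S^1$ for every $t$.

Extend $\Psi$ continuously so that it is constant in $t$ for $t\le0$ and for $t\ge1$. Put $P(t,\xi)=\Psi(t,\xi)\xi/|\xi|^2$, with $P(t,0)=0$. Then $\Psi=\xi\cdot P$ and

$$|P(t,\xi)-P(t',\xi')|\le C|\xi-\xi'|+C|t-t'||\xi'| .\tag{4.1}$$

By the Green representation in the disc, $V-\Gamma*\sigma$ and its gradient are bounded by $Ck$ in $\mathcal O$. In particular $\int_{\mathcal O}|DV|\le Ck$. Hence

$$\int_{\mathcal O}\Psi(V,DV)=\int_K\Big(\int_{B(y,1/2)}D\Gamma(x-y)\cdot P(V,DV)\,dx\Big)d\sigma(y)+O(k^2).\tag{4.2}$$

The use of Fubini's theorem is justified by (4.3) and (4.4) below. We show that the inner integral is $O(k)$, uniformly for $y\in K$.

Put $r=|x-y|$ and $k_y(r)=\sigma(B(y,r))$, and consider the radial function

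$$V_y(x)=\int\min\{\Gamma(x-y),\Gamma(z-y)\}\,d\sigma(z),\qquad DV_y(x)=k_y(r)D\Gamma(x-y).$$

As $V\le1$ and $k\le C$,

$$\int_0^1k_y(r)\frac{dr}r=2\pi(\Gamma*\sigma)(y)\le C .\tag{4.3}$$

For $z\ne y$ the integral

$$\int_{\mathbf R^2}\big|D\Gamma(x-z)-1_{\{|x-y|>|z-y|\}}D\Gamma(x-y)\big|\frac{dx}{|x-y|}$$

is finite, because the singularities are integrable and the integrand is $O(|x|^{-3})$ at infinity. It is invariant under similarities, so it does not depend on $y$ and $z$. Integrating with respect to $\sigma$, we get

$$\int_{B(y,1/2)}\frac{|DV-DV_y|}{|x-y|}\,dx\le Ck .\tag{4.4}$$

The means of $\big|\log|1-te^{i\vartheta}|\big|$ over $\vartheta$ are bounded uniformly for $t\in[0,1]$. So the mean of $|V-V_y|$ on each circle $|x-y|=r\le1/2$ is at most $Ck$. By (4.3),

$$\int_{B(y,1/2)}\frac{|V-V_y|\,|DV_y|}{|x-y|}\,dx\le Ck .\tag{4.5}$$

By (4.1), (4.4) and (4.5), replacing $P(V,DV)$ by $P(V_y,DV_y)$ changes the inner integral in (4.2) by $O(k)$. The new integrand is $k_y(r)\Psi(V_y,D\Gamma(x-y))$. It is integrable by (4.3) and has zero mean on every circle centred at $y$, so its integral vanishes. □

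*Proof of Theorem 4.1.* (a) Balls are finely open, so Lemma 4.2 gives $\Phi(0,s)\ge\inf q_0$.

Conversely, fix $K$ with $c_0(K)>0$ and a finely open set $U\ni0$. By (F4), $rK\setminus U$ is contained in an open set $O_r$ of capacity $o(r^{n-2})$. The compact sets $K_r=K\setminus r^{-1}O_r$ satisfy $rK_r\subseteq U$. By subadditivity of the capacity,

$$\int_{\mathbf R^n}|D(V_K-V_{K_r})|^2=c_0(K)-c_0(K_r)\to0 .$$

Since $q_0$ is invariant under dilations, $q_0(rK_r)=q_0(K_r)\to q_0(K)$. Lemma 4.2 gives $Q(U,s)\le q_0(K)$, and (a) follows.

(b) If $K\subseteq B(0,r)$, then $c_0(K)\le2\pi/\log(1/r)$. Approximate $H_0(s(1-t),-s\xi)$ uniformly on $[0,1]\times S^1$ by Lipschitz functions. Lemmas 4.2 and 4.3 show that $q(K,s)$ converges to the stated average as $r\to0$, uniformly in $K$. This gives the formula. The formula is linear in $H$, so Theorem 2.1 applied to $g$ and to $-g$ gives the convergence.

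(c) For $n=2$ this follows from (b). Let $n\ge3$. After a rotation $H_0=\sum\beta_i\xi_i^2$, so that

$$q_0(K)=s^2\sum_i\beta_it_i,\qquad t_i=\frac1{c_0(K)}\int_{\mathbf R^n}|D_iV_K|^2,\qquad\sum_it_i=1 .$$

We claim that $t_i\le1/2$. Let $0\le\sigma\in C_c^\infty(\mathbf R^n)$ and $V=\Gamma*\sigma$. Multiply $-\Delta V=\sigma$ by $x_iD_iV$ and integrate by parts; the terms at infinity vanish because $|DV|=O(|x|^{1-n})$. Symmetrizing the double integral, as in [21], we find

$$\int_{\mathbf R^n}\Big(|D_iV|^2-\frac12|DV|^2\Big)=\int_{\mathbf R^n}\sigma\,x_iD_iV=\frac12\iint(x_i-y_i)D_i\Gamma(x-y)\sigma(x)\sigma(y)\,dx\,dy\le0 .$$

The claim follows by mollifying $V_K$. Therefore $\sum\beta_it_i\ge(\beta_1+\beta_2)/2$.

To see that this bound is sharp, write $x=(x',x'')\in\mathbf R^2\times\mathbf R^{n-2}$ and take

$$K_\varepsilon=\{|x'|\le\varepsilon\}\times[0,1]^{n-2},\qquad k_\varepsilon=\frac{2\pi}{\log(1/\varepsilon)} .$$

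The potential $y_\varepsilon(x')$ of the disc of radius $\varepsilon$ in the unit disc has energy $k_\varepsilon$, and its squared $L^2$ norm is $O(k_\varepsilon^2)$. We use as competitors the products $y_\varepsilon(x')\varphi(x'')$, where $\varphi$ is a cut-off function equal to $1$ on the cube and $\int\varphi^2$ is arbitrarily close to $1$. This gives $c_0(K_\varepsilon)\le(1+o(1))k_\varepsilon$.

On $\{|x'|=1\}$ we then have $V_{K_\varepsilon}\le Cc_0(K_\varepsilon)\to0$. Minimizing the planar energy on each slice with $x''\in[0,1]^{n-2}$, we obtain

$$\int_{\mathbf R^n}|D_{x'}V_{K_\varepsilon}|^2\ge(1-o(1))k_\varepsilon .$$

Thus $t_1+t_2\to1$. Since $t_1,t_2\le1/2$, both tend to $1/2$, and (c) follows from (a). □

**Example 4.4.** Let $L=-\Delta$ and $A_h\to\mu$, and consider

$$\delta_h=\int_\Omega|D_1u_{A_h}|^2dx-\int_\Omega|D_1u_\mu|^2dx .$$

If $n=2$, then $\delta_h\to\frac12\int u_\mu^2\,d\mu$. If $n\ge3$, the densities corresponding to $g=\xi_1^2$ and $g=-\xi_1^2$ are $0$ and $-s^2/2$. By Theorem 2.1, all cluster points of $\{\delta_h\}$ lie in

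$$\Big[\,0,\ \frac12\int_\Omega u_\mu^2\,d\mu\,\Big].$$

By Proposition 3.7, each endpoint is the limit of $\delta_h$ for a suitable sequence. So for $n\ge3$ this cost has no $\gamma^L$-continuous extension at any measure with $\int u_\mu^2\,d\mu>0$.

**Remark 4.5.** In case (c) of Theorem 4.1, the condition $\beta_1+\beta_2\ge0$ in $\Omega$ implies $G(u_\mu)\le\liminf_hG(u_{A_h})$ whenever $A_h\to\mu$. This condition is weaker than the convexity of $H$ in $\xi$. The formula in (a) should also be compared with the capacitary formulas of nonlinear homogenization (see [3]). There the hole is fixed and one minimizes over functions. Here the function is determined by the state equation and one minimizes over holes.
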